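\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assump}{Assumption}

\begin{document}

\title{Evaluating the Conjugate Barrier of the Quantum Relative Entropy Cone at Polynomially Conditioned Points in Almost Matrix Multiplication Time}
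\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual scalings for nonsymmetric conic optimization use the conjugate of the barrier function. He, Saunderson and Fawzi asked whether this conjugate can be computed efficiently for the quantum relative entropy cone. We consider $n\times n$ matrices and a dual point at relative distance at least $1/\kappa$ from the boundary. We show that the value, gradient and a Hessian-vector product of the conjugate barrier can be found to accuracy $\eps$ by solving $O(\log^5(n\kappa/\eps))$ generalized Lyapunov equations. In an exact arithmetic model where matrix products and eigendecompositions cost $O(n^\omega)$, we obtain a randomized algorithm with running time $O(n^\omega(n\kappa/\eps)^\eta)$ for every fixed $\eta>0$. When $\kappa$ and $1/\eps$ are polynomial in $n$, this is almost the cost of the same oracle for the positive semidefinite cone. The results also hold for the quantum conditional entropy cone and related slices. The proof shows that the gap in Kosaki's variational formula is, up to a squared logarithm and a small additive error, a quadratic form in the square roots of the two matrices. It also shows that progress made on this quadratic form transfers to the relative entropy without loss.
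\end{abstract}

\section{Introduction}\label{sec:intro}

The quantum relative entropy $S(X\|Y)=\tr[X(\log X-\log Y)]$ is a jointly convex function of two positive definite $n\times n$ matrices. The closure of its epigraph is the quantum relative entropy cone $\mathcal K_{\rm qre}$, which is used to model key rates, channel capacities and rate-distortion functions. Fawzi and Saunderson~\cite{FS} proved that
\begin{equation}\label{eq:barrier}
F(t,X,Y)=-\log(t-S(X\|Y))-\log\det X-\log\det Y
\end{equation}
is a self-concordant barrier for this cone. Its \emph{conjugate barrier}
\begin{equation}\label{eq:conj}
F_*(s)=\sup_x\,\{-\inp sx-F(x)\}
\end{equation}
is a barrier for the dual cone. For the positive semidefinite cone, one matrix factorization gives the conjugate barrier, its derivatives and a dual membership test. For $\mathcal K_{\rm qre}$, evaluating~\eqref{eq:conj} means solving a convex program in $2n^2+1$ variables. He, Saunderson and Fawzi~\cite{HSF} end their paper by asking whether this can be done efficiently. We show that, for polynomially conditioned points and inverse polynomial accuracy, it can be done almost as fast as matrix multiplication.

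\paragraph{Conjugate barriers}
The primal-dual scalings of Tun\c{c}el~\cite{Tuncel}, implemented for the exponential cone in~\cite{DA}, need $\nabla F_*$ at every iteration. Kapelevich, Andersen and Vielma~\cite{KAV} give fast procedures for a number of nonsymmetric cones, which do not include $\mathcal K_{\rm qre}$. Methods for this cone have been designed around the missing oracle. The solver QICS~\cite{QICS} uses an algorithm that needs only the primal barrier, and Zhang, Fu and Dai~\cite{ZFD} drop the secant equation that involves $\nabla F_*$.

The best previous bound that we know for~\eqref{eq:conj} comes from path following. It takes about $\sqrt n$ Newton steps. Each step costs $O(n^6)$ flops by Cholesky factorization, or $O(n^5)$ flops by conjugate gradients in exact arithmetic.

\paragraph{Exploiting structure}
Earlier work on structure aims at the cost of one step. The paper~\cite{HSF} exploits block diagonal and low-rank structure along slices of the cone, and~\cite{KT} proposes heuristic approximations of the Hessian. For a related commutative problem, the $p\to q$ norm of a nonnegative matrix, Pirazzini and Spielman~\cite{PS} show that the Newton systems reduce to Laplacian systems. They retain the usual square-root iteration count. To approach the cost of matrix multiplication we have to remove this factor too. Our starting point is the following classical estimate.

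\begin{example}
Let $n=1$. The function $x\log(x/y)$ exceeds its tangent plane along the ray $x=ry$ by $x\log(x/(ry))-x+ry$. This is at least $(\sqrt x-\sqrt{ry})^2$, and at most $O(1+|\log(x/(ry))|)$ times that square. So a quadratic form in $(\sqrt x,\sqrt y)$ describes the function globally, whereas the Hessian describes it only locally.
\end{example}

\paragraph{Contributions}
We treat two families of cones. Let $A\in\mathbb C^{m\times n}$ be an isometry. Let $\mathcal B\subseteq\mathbb C^{m\times m}$ be an algebra of the form $\bigoplus_i\I_{a_i}\otimes\mathbb C^{b_i\times b_i}$, and let $\Pj$ be the orthogonal projection onto $\mathcal B$. Let $\varphi$ be one of the functions
\begin{equation}\label{eq:phi}
\varphi(X\oplus Y)=S(AXA^\dag\|Y)\quad(Y\in\mathcal B),\qquad\qquad
\varphi(X)=S(AXA^\dag\|\Pj(AXA^\dag)).
\end{equation}
Let $\mathcal K$ be the closure of its epigraph and let $F(t,U)=-\log(t-\varphi(U))-\log\det U$. This is a logarithmically homogeneous self-concordant barrier~\cite{FS,HSF}. The first family contains $\mathcal K_{\rm qre}$ with the barrier~\eqref{eq:barrier}. The second consists of slices of the kind studied in~\cite{HSF}. It contains the quantum conditional entropy cone, up to a linear term, and the key distribution cones defined by a single isometric Kraus operator.

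We use exact arithmetic and charge $O(d^\omega)$ for a product or eigendecomposition of order $d$, so that $\omega=3$ for standard methods. Lyapunov equations are defined in Section~\ref{sec:prelim}. Our main consequence is the following, which combines Theorems~\ref{thm:main} and~\ref{thm:solver}.

\begin{corollary}\label{cor:main}
Let $(\mathcal K,F)$ belong to either family. Let $s$ and $h$ be unit vectors, and suppose that we are given $\kappa\ge1$ such that the dual cone $\mathcal K_*$ contains the ball of radius $1/\kappa$ about $s$. Let $0<\eps\le1/2$ and $R=m\kappa/\eps$. Then $F_*(s)$, $\nabla F_*(s)$ and $\nabla^2F_*(s)h$ can be computed to Euclidean error $\eps$
\begin{enumerate}
\item[(i)] deterministically, with $O(\log^5R)$ Lyapunov equations and further time $m^\omega\log^{O(1)}R$;
\item[(ii)] with probability at least $1-1/R$, in total time $O(m^\omega R^\eta)$, for every fixed $\eta>0$.
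\end{enumerate}
The same bounds hold for computing $\nabla^2F(x)^{-1}h$ when the spectrum of $\nabla^2F(x)$ lies in $[1/\kappa,\kappa]$.
\end{corollary}

For polynomial $\kappa$ and $1/\eps$ and standard matrix multiplication, the exponent for $\mathcal K_{\rm qre}$ falls from $5.5$ to $3+\eta$. The algorithm also certifies membership in the dual cone. This leads to a bound for constrained problems which matches, up to the factor $R^\eta$, the cutting plane bound of~\cite{LSW} for dense semidefinite programs.

\begin{corollary}\label{cor:programs}
Let $\varphi$ be as in~\eqref{eq:phi}, let $p,\kappa\ge1$, and let $\norm C,\norm{D_i},|b_i|\le\kappa$. Consider
\[
\min_{U\succeq0}\ \varphi(U)+\inp CU\quad\text{subj.\ to}\quad\tr U=1,\quad\inp{D_i}U=b_i\quad(i=1,\dots,p).
\]
Suppose that strong duality holds, with optimal multipliers for the last $p$ constraints in $[-\kappa,\kappa]^p$. Let $0<\eps\le1/2$ and $R=mp\kappa/\eps$, and fix $\eta>0$. With probability at least $2/3$, the optimal value can be found to within $\eps$ in time $O((pm^\omega+p^2m^2+p^3)R^\eta)$.
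\end{corollary}

The main work is in Section~\ref{sec:reduction}. We maintain a dual certificate taken from Kosaki's variational formula~\cite{Kosaki}, a formula that also underlies the entropy bounds of~\cite{BFF}. A Mellin transform turns the certificate into an analytic function on a strip, and its gap into an integral over the boundary. Such integrals are familiar from recoverability inequalities~\cite{JRSWW}, and Yang~\cite{Yang} recently gave an exact one for the loss in data processing. We add a two-sided comparison with a quadratic form (Lemma~\ref{lem:compare}) and a rule that turns progress on this form into a better certificate (Lemma~\ref{lem:update}). Repeatedly optimizing a global model is in the spirit of iterative refinement~\cite{AKPS}. We optimize the model by a matrix version of the scaling iteration of~\cite{KRU}.

Section~\ref{sec:solver} supplies the linear solver needed for part (ii). Its recursion over shifted inverses follows the pattern of Laplacian solvers such as~\cite{CKP}. The idea of recovering a preconditioner from black-box products by multiplicative weights appears in~\cite{JSS}. Both corollaries are proved in Appendix~\ref{app:cor}.

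\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\inp XY=\tr[X^\dag Y]$ and denote the associated norm by $\norm\cdot_2$. The operator norm of a matrix is $\norm\cdot$. For a linear map between matrix spaces, $\norm\cdot$ is the norm induced by $\norm\cdot_2$. Put $N=n+m$, and let $\V$ be the space of Hermitian matrices $X\oplus Y$ with $X$ of order $n$ and $Y\in\mathcal B$. Its positive definite elements form $\V_{++}$. The map $\Pj$ is completely positive, unital and trace preserving.

\paragraph{Model of computation}
Real arithmetic, elementary functions and Gaussian samples have unit cost. Products and Hermitian eigendecompositions of order $d$ are exact and cost $O(d^\omega)$. If backward error is allowed, any $\omega$ above the exponent of matrix multiplication is achievable~\cite{BGKS}. We account for all errors due to truncation, quadrature and sampling, but not for rounding.

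\paragraph{Barriers}
We use the following standard facts about a $\nu$-logarithmically homogeneous self-concordant barrier $F$~\cite{NN}. The conjugate $F_*$ is such a barrier for $\mathcal K_*$. The maximizer in~\eqref{eq:conj} is $x=-\nabla F_*(s)$, and it satisfies $\inp sx=\nu$ and $\nabla^2F_*(s)=\nabla^2F(x)^{-1}$. If $\nabla^2F_*(s)[h,h]\le1$ then $s\pm h\in\mathcal K_*$. Conversely, if $s\pm h\in\mathcal K_*$ then $\nabla^2F_*(s)[h,h]\le\nu^2$.

\paragraph{Lyapunov operators}
A (generalized) \emph{Lyapunov operator} is a self-adjoint operator $\M$ on $\V$ with quadratic form
\[
\inp Z{\M Z}=\inp M{Z^2}-\tr[B^\dag QBP],\qquad Z=P\oplus Q,
\]
for given $M\in\V$ and $B\in\mathbb C^{m\times n}$. Thus $\M Z=\frac12(MZ+ZM)-\Phi(Z)$, where $\Phi(Z)=\frac12(B^\dag QB\oplus\Pj(BPB^\dag))$ is completely positive. A \emph{Lyapunov equation} is a linear system with a positive definite Lyapunov operator.

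\begin{fact}\label{fact:lyap}
A Lyapunov operator satisfies $\inp{|Z|}{\M|Z|}\le\inp Z{\M Z}$. If $\M\succ0$, then $\M^{-1}$ is completely positive.
\end{fact}
\begin{proof}
The two sides differ by $4\inp{Z_+}{\Phi(Z_-)}\ge0$. The Lie product formula shows that $e^{-t\M}$ is completely positive, and $\M^{-1}=\int_0^\infty e^{-t\M}dt$.
\end{proof}

\section{Reduction to Lyapunov equations}\label{sec:reduction}

Fix $C\in\V$ and define the convex, positively homogeneous function
\[
f(U)=S(AXA^\dag\|Y)+\inp CU,\qquad U=X\oplus Y\in\V_{++}.
\]
Call $\Sigma\in\V$ a \emph{minorant} if $\inp\Sigma U\le f(U)$ on $\V_{++}$. The next assumption says that $(1,C)$ lies well inside the dual cone.

\begin{assump}\label{assump}
For a given $\kappa\ge1$ we have $\norm C\le\kappa$, and $\kappa^{-1}\I$ is a minorant.
\end{assump}

\begin{theorem}\label{thm:main}
Let $0<\tau\le1$, $0<\eps\le1/2$, $T=\I_n\oplus\tau\I_m$ and $R=N\kappa/(\tau\eps)$. Under Assumption~\ref{assump}, let $U_*$ be the minimizer of $f(U)-\tr[T\log U]$. A deterministic algorithm finds a minorant $\Sigma\succ0$ with
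\[
(1-\eps)U_*\preceq T\Sigma^{-1}\preceq(1+\eps)U_*.
\]
It solves $O(\log^5R)$ Lyapunov equations, with spectra in $[R^{-O(1)},R^{O(1)}]$, to relative accuracy $R^{-O(1)}$. It uses further time $N^\omega\log^{O(1)}R$.

If only $\norm C\le\kappa$ is known, or if the linear solver errs, the algorithm either aborts or returns a positive definite minorant.
\end{theorem}
\begin{proof}
See Section~\ref{subsec:proof}.
\end{proof}

Increasing $R$ if necessary, we assume throughout this section that it exceeds a large absolute constant.

\subsection{Dual certificates}

\begin{definition}\label{def:cert}
A \emph{certificate} is a function $E:(0,\infty)\to\mathbb C^{m\times n}$ such that $s\mapsto E(e^s)$ extends analytically to $|\im s|<1$ and
\[
\norm E_*^2:=\sup_{|v|<1}\int_{\mathbb R}\norm{E(e^{s+iv})}_2^2\,(e^{-s/4}+e^{5s/4})\,ds<\infty.
\]
\end{definition}

By the Paley--Wiener theorem, an equivalent condition is that $\hat E(z)=\int_0^\infty E(t)t^{z-1}dt$ is analytic for $-\frac18<\re z<\frac58$ and that
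\begin{equation}\label{eq:pw}
\sup_{-1/8<\sigma<5/8}\int_{\mathbb R}\norm{\hat E(\sigma+i\xi)}_2^2\,e^{2|\xi|}\,d\xi
\end{equation}
is finite. This quantity is within constant factors of $\norm E_*^2$. Put $H=\int_0^\infty E(t)\frac{dt}{1+t}$ and
\[
\Sigma_E=C+\Bigl(\I+A^\dag H+H^\dag A-\int_0^\infty E^\dag E\,\frac{dt}t\Bigr)\oplus\Pj\Bigl(-AA^\dag-AH^\dag-HA^\dag-\int_0^\infty EE^\dag\,dt\Bigr).
\]
Taking the trace gives
\begin{equation}\label{eq:trace}
\norm E_0^2:=\int_0^\infty(1+t)\norm{E(t)}_2^2\,\frac{dt}t=\tr C-\tr\Sigma_E.
\end{equation}

We work on the strip $0\le\re z\le\frac12$, with $\xi=\im z$. Let $\varpi$ be the probability measure with density $1/\cosh(2\pi\xi)$ on each of the two boundary lines. If $g$ is analytic near the strip and $g=O(e^{\pi|\xi|})$, then integrating $g(z)/\cos(2\pi z)$ around the strip gives
\begin{equation}\label{eq:mean}
\int g\,d\varpi=g(\tfrac14).
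\end{equation}
We write $\Var(g)=\int|g-g(\frac14)|^2d\varpi$, and define
\[
\mu(z)=A+\frac{\sin\pi z}\pi\hat E(z),\qquad w(z)=-\frac{\sin^2\pi z}{\cos2\pi z}.
\]
On both boundary lines $w=|\sin\pi z|^2/\cosh(2\pi\xi)$. Hence $1/w=2+1/\sinh^2(\pi\xi)$ on the left line and $\frac12\le w\le1$ on the right line. In particular $0\le w\le1$ on the whole boundary.

Given $Z=P\oplus Q\in\V_{++}$, write all $m\times n$ matrices in eigenbases of $Q$ and $P$, with eigenvalues $q_i$ and $p_j$. For each entry $(i,j)$ put
\[
x=p_j^2,\qquad y=q_i^2,\qquad r=x/y,\qquad a=A_{ij},\qquad g(z)=r^{-z}\mu_{ij}(z),
\]
\[
e_r(t)=\frac r{r+t}-\frac1{1+t},\qquad c(t)=E_{ij}(rt)-a\,e_r(rt).
\]
We suppress the indices on these quantities. The next identity is a form of Kosaki's formula with an explicit remainder.

\begin{lemma}\label{lem:gap}
The matrix $\Sigma_E$ is a minorant. Its gap $\mathcal D_E(Z):=f(Z^2)-\inp{\Sigma_E}{Z^2}$ satisfies
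\begin{equation}\label{eq:gap}
\mathcal D_E(Z)=\sum_{i,j}x\int_0^\infty(1+t)|c(t)|^2\frac{dt}t=\frac\pi2\sum_{i,j}x\int|g-a|^2\,\frac{d\varpi}w.
\end{equation}
\end{lemma}
\begin{proof}
We have $(x+ty)e_r(t)=t(x-y)/(1+t)$, and hence $\int(x+ty)e_r^2\,dt/t=x\log r-x+y$. Expanding the square gives
\[
\int(x+ty)|E_{ij}-ae_r|^2\frac{dt}t=|a|^2x\log r-(x-y)\bigl(|a|^2+2\re(\bar aH_{ij})\bigr)+\int(x+ty)|E_{ij}|^2\frac{dt}t.
\]
Sum over entries, use $S(AP^2A^\dag\|Q^2)=\sum|a|^2x\log r$, and replace $t$ by $rt$ on the left. This proves the first equality. Since $\hat e_r(z)=\pi(r^z-1)/\sin\pi z$, we have $\hat c=\pi(g-a)/\sin\pi z$. Plancherel's theorem on the two boundary lines gives the second equality.
\end{proof}

\subsection{A global quadratic model}

Put $B=\mu(\frac14)$ and
\[
M_\mu=\int_{\re z=0}\mu^\dag\mu\,d\varpi\ \oplus\ \Pj\Bigl(\int_{\re z=1/2}\mu\mu^\dag\,d\varpi\Bigr).
\]
The quantity $x|r^{-z}|^2$ equals $x$, $\sqrt{xy}$ and $y$ when $\re z$ is $0$, $\frac14$ and $\frac12$, respectively. By~\eqref{eq:mean},
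\begin{equation}\label{eq:V}
\mathcal V_\mu(Z):=\frac\pi2\sum_{i,j}x\Var(g)=\frac\pi2\Bigl(\inp{M_\mu}{Z^2}-\tr[B^\dag QBP]\Bigr).
\end{equation}
The eigenbases have disappeared from the right side, which is a quadratic form in $Z$. The \emph{model} of $E$ is the Lyapunov operator $\M_E$ defined by
\[
\inp Z{\M_EZ}=\inp{\Sigma_E}{Z^2}+\mathcal V_\mu(Z).
\]

\begin{lemma}\label{lem:compare}
Let $J_E=\int_0^\infty\norm{E(t)}_2^2\,dt/t^2$. There is an absolute constant $c_0\ge1$ such that, for all $Z\in\V_{++}$ and $h\ge1$,
\[
\mathcal V_\mu(Z)\le\mathcal D_E(Z)\le c_0h^2\,\mathcal V_\mu(Z)+c_0e^{-h}\norm Z^4\norm{Z^{-1}}^2(N+J_E).
\]
\end{lemma}
\begin{proof}
The lower bound follows from~\eqref{eq:gap}, since $w\le1$ and $\Var(g)\le\int|g-a|^2d\varpi$.

For the upper bound, fix an entry and put
\[
v^2=\Var(g),\qquad b=g(\tfrac14)-a,\qquad c_1(t)=c(t)-\frac b{1+t},\qquad\varrho^2=\int_0^{2e^{-h}}|c|^2\frac{dt}t.
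\]
For $0<\re z\le\frac12$ we have $\hat c_1=\pi(g-g(\frac14))/\sin\pi z$. Plancherel's theorem on the right line gives
\begin{equation}\label{eq:right}
\int_0^\infty|c_1|^2dt\le\pi v^2.
\end{equation}
Next consider
\[
d(t)=c_1(t)-c_1(e^{-h}t)=c(t)-c(e^{-h}t)+b\,k(t),\qquad k(t)=\frac1{1+e^{-h}t}-\frac1{1+t}\in[0,t].
\]
Its Mellin transform converges on the left line as well, where it equals $(1-e^{hz})\hat c_1(z)$ by analytic continuation. On that line $|1-e^{ih\xi}|^2/w\le8+h^2/\pi^2$. Therefore $\int|d|^2dt/t=O(h^2v^2)$, and so
\begin{equation}\label{eq:left}
\int_0^2|c+bk|^2\frac{dt}t=O(h^2v^2+\varrho^2).
\end{equation}
On $[1,2]$ the difference $(c+bk)-c_1=b/(1+e^{-h}t)$ has modulus at least $|b|/3$. Thus~\eqref{eq:right} and~\eqref{eq:left} give $|b|^2=O(h^2v^2+\varrho^2)$. Now use~\eqref{eq:left} on $(0,1]$ and~\eqref{eq:right} on $[1,\infty)$ to obtain
\[
\int_0^\infty(1+t)|c|^2\frac{dt}t=O(h^2v^2+\varrho^2).
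\]
Finally, $|e_r(t)|/t\le1/(\min(1,r)+t)$, so
\[
\varrho^2\le2e^{-h}r\int_0^\infty|E_{ij}-ae_r|^2\frac{dt}{t^2}\le4e^{-h}\max(1,r)\Bigl(\int_0^\infty|E_{ij}|^2\frac{dt}{t^2}+|a|^2\Bigr).
\]
Multiply by $x\le\norm Z^2$, use $\max(1,r)\le\norm Z^2\norm{Z^{-1}}^2$, and sum over entries.
\end{proof}

\subsection{Improving a certificate}

We now show that every tangent plane of $U\mapsto\inp{U^{1/2}}{\M_EU^{1/2}}$ is dominated by the minorant of an explicit new certificate. The reason is that the weight $w$ in~\eqref{eq:gap} is the boundary value of a meromorphic function, whose only pole in the strip is at $\frac14$.

\begin{lemma}\label{lem:update}
Let $E$ be a certificate and let $Z=P\oplus Q\in\V_{++}$. Put $\tilde\mu(z)=Q^{1/2-2z}BP^{2z-1/2}$, and define $E^+$ by
\begin{equation}\label{eq:update}
\hat E^+=(1-w)\hat E-\frac{\pi\sin\pi z}{\cos2\pi z}(\tilde\mu-A).
\end{equation}
Then $E^+$ is a certificate and $\Sigma_{E^+}\succeq\Sigma'$, where $\Sigma'$ solves $\frac12(\Sigma'Z+Z\Sigma')=\M_EZ$.
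\end{lemma}
\begin{proof}
The right side of~\eqref{eq:update} equals $\hat E-\frac{\pi\sin\pi z}{\cos2\pi z}(\tilde\mu-\mu)$. The only zero of $\cos2\pi z$ with $-\frac18\le\re z\le\frac58$ is $\frac14$, where $\tilde\mu=\mu=B$. So $\hat E^+$ is analytic. Away from $\frac14$, the functions $w$ and $\tilde\mu$ are bounded and $\sin\pi z/\cos2\pi z=O(e^{-\pi|\xi|})$. Hence~\eqref{eq:pw} is finite for $E^+$. The function associated with $E^+$ is
\[
\mu^+=(1-w)\mu+w\tilde\mu.
\]
Take any $Z'\in\V_{++}$, and form the entries $g,\tilde g,g^+$ of $\mu,\tilde\mu,\mu^+$ with respect to $Z'$. Since $0\le w\le1$ on the boundary, convexity gives
\[
\frac{|g^+-a|^2}w\le\frac{|g-a|^2}w-|g-a|^2+|\tilde g-a|^2
\]
there. By~\eqref{eq:mean}, $g$ and $\tilde g$ have the same mean. The last two terms therefore integrate to $\Var(\tilde g)-\Var(g)$, and
\[
\mathcal D_{E^+}(Z')\le\mathcal D_E(Z')-\mathcal V_\mu(Z')+\mathcal V_{\tilde\mu}(Z').
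\]
The terms containing $B$ in~\eqref{eq:V} cancel. As $Z'$ is arbitrary, this says that $\Sigma_{E^+}\succeq\Sigma':=\Sigma_E+\frac\pi2(M_\mu-M_{\tilde\mu})$.

To identify $\Sigma'$, note that
\[
\inp{Z'}{\M_EZ'}-\inp{\Sigma'}{Z'^2}=\mathcal V_{\tilde\mu}(Z')\ge0\qquad\text{on }\V_{++}.
\]
At $Z'=Z$ every $\tilde g$ is constant, so this function vanishes, and hence so does its gradient. That is the stated equation.
\end{proof}

To use Lemma~\ref{lem:compare} we must also keep $J_E$ under control.

\begin{lemma}\label{lem:damp}
Let $t_0>0$ and $\chi(t)=t/(t+t_0)$. Then $\chi E$ is a certificate, and
\[
\norm{\chi E}_*\le\norm E_*,\qquad J_{\chi E}\le\frac{\norm E_0^2}{4t_0},\qquad\Sigma_{\chi E}\succeq\Sigma_E-2\sqrt{t_0}\,\norm E_0\,\I.
\]
\end{lemma}
\begin{proof}
The first two bounds follow from $|\chi(e^s)|\le1$ for $|\im s|<1$, and from $\chi^2/t^2\le1/(4tt_0)$. Damping can only decrease the two quadratic integrals in $\Sigma_E$. By Cauchy--Schwarz, it changes $H$ by at most $\norm E_0(\int(1-\chi)^2dt)^{1/2}=\sqrt{t_0}\norm E_0$.
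\end{proof}

\subsection{Optimizing the model}

If $f$ is replaced by its model, the optimality condition for $U_*=Z^2$ becomes $\M Z=TZ^{-1}$. Complete positivity of $\M^{-1}$ lets us solve this equation in few steps.

\begin{lemma}\label{lem:model}
There is an absolute constant $c$ with the following property. Let $\M$ be a Lyapunov operator with spectrum in $[R^{-3},R^3]$, and fix $c'>0$. Using $O(\log^2R)$ solves with $\M$ to relative accuracy $R^{-O(1)}$, and time $O(N^\omega)$ per solve, we can find $Z\in\V_{++}$ with
\[
\norm Z,\ \norm{Z^{-1}}\le R^c,\qquad\norm{\M Z-TZ^{-1}}_2\le R^{-c'}.
\]
\end{lemma}
\begin{proof}
For $\beta>0$ let $\mathcal G_\beta(W)=\M^{-1}(TW)+\beta W$. Write $Z^{-1}=\Gamma\Gamma^\dag$ with $\Gamma\in\V+i\V$, and put
\[
\mathcal T(W)=\Gamma^\dag\mathcal G_\beta(\Gamma W\Gamma^\dag)\Gamma,\qquad\rho=\mathcal T(\I).
\]
The matrix $T$ commutes with $\V$. Hence $\mathcal T$ preserves the semidefinite order, and it is self-adjoint and positive semidefinite for the norm $\norm W_T^2=\tr[TW^2]$. Being order preserving, it has spectral radius at most $\norm\rho$.

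Suppose that $\norm{\log\rho}\le\gamma$ for a small absolute constant $\gamma$, and replace $\Gamma$ by $\Gamma\rho^{-1/4}$. The new value of $\rho$ is $\rho^+=\rho^{-1/4}\mathcal T(\rho^{-1/2})\rho^{-1/4}$. Order preservation places $\rho^+$ between $e^{\pm\norm{\log\rho}/2}\rho^{1/2}$, so $\norm{\log\rho^+}\le\norm{\log\rho}$. With $\Delta=\rho-\I$ we also have
\[
\rho^+-\I=(\rho^{1/2}-\I)+\rho^{-1/4}\mathcal T(\rho^{-1/2}-\I)\rho^{-1/4}=\tfrac12(\Delta-\mathcal T\Delta)+\Delta',
\]
where $\norm{\Delta'}_T=O(\gamma)\norm\Delta_T$. The spectrum of $\mathcal T$ lies in $[0,2]$, so $\norm{\rho^+-\I}_T\le\frac23\norm\Delta_T$. Thus $O(\log R)$ steps make $\norm{\rho-\I}$ smaller than any fixed power of $1/R$.

Start with $\beta=R^5$ and $\Gamma=\beta^{-1/4}\I$, for which $\norm{\rho-\I}\le1/R$. Alternate between $O(\log R)$ steps and multiplying $\beta$ by $e^{-\gamma/2}$. The latter replaces $\rho$ by a matrix between $e^{-\gamma/2}\rho$ and $\rho$, so $\norm{\log\rho}\le3\gamma/4$ throughout. After $O(\log R)$ rounds, $\beta$ is smaller than any fixed power of $1/R$.

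At all times,
\[
R^{-3}\norm{TZ^{-1}}_2^2\le\inp{TZ^{-1}}{\mathcal G_\beta(Z^{-1})}=\tr[T\rho]\le2N,\qquad Z\preceq2\mathcal G_\beta(Z^{-1}).
\]
These inequalities give the bounds on $Z$. The residual is then at most $R^{O(1)}(\beta+\norm{\rho-\I})$. They also show that an inexact solve perturbs the next $\rho$ by at most $R^{O(1)}$ times its relative error, which is harmless over $O(\log^2R)$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Choose $\delta=R^{-c_1}$, $t_0=R^{-c_2}$ and $h=c_3\log R$, where the absolute constants $c_1,c_2,c_3$ are taken sufficiently large in this order. Put $L=c_0h^2$. We may assume $L\le R$. Start from $E_0=0$ and $\lambda_0=-\kappa-1$, and repeat the following steps.
\begin{enumerate}
\item Set $\lambda_{k+1}=\min\{0,\ \lambda_k+(\kappa^{-1}-\lambda_k)/(2L)\}$.
\item Use Lemma~\ref{lem:model} to find an approximate solution $Z_k$ of $(\M_{E_k}-\lambda_{k+1})Z=TZ^{-1}$.
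\item Form $E_k^+$ from $E_k$ and $Z_k$ by Lemma~\ref{lem:update}, and set $E_{k+1}=\chi E_k^+$.
\end{enumerate}
Appendix~\ref{app:disc} shows how to store each certificate as $\log^{O(1)}R$ matrices, so that $\Sigma_k:=\Sigma_{E_k}$ and $\M_{E_k}$ are known to within any fixed power of $1/R$. The resulting error in Step 2 is absorbed in its residual.

\paragraph{The invariant}
We show by induction that $\Sigma_k\succeq\lambda_k\I$ and $J_{E_k}\le N\kappa/t_0$. This holds for $k=0$. Suppose that it holds for $k$. Then $\norm{E_k}_0^2\le3N\kappa$ and $\norm{\Sigma_k}=O(N\kappa)$ by~\eqref{eq:trace}. Applying~\eqref{eq:gap} at $Z=\I$ bounds $\int\norm{\mu-A}_2^2\,d\varpi$, so $\norm{\M_{E_k}}=O(N\kappa)$.

We claim that for every minorant $\Sigma\succeq0$ and every $Z\succeq0$ in $\V$,
\begin{equation}\label{eq:key}
\inp Z{\M_{E_k}Z}\ge\bigl\langle(1-L^{-1})\Sigma_k+L^{-1}\Sigma-\delta\I,\ Z^2\bigr\rangle.
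\end{equation}
Normalize $\norm Z_2=1$ and put $Z'=Z+\delta R^{-3}\I$. Since $\Sigma$ is a minorant, $\mathcal D_{E_k}(Z')\ge\inp{\Sigma-\Sigma_k}{Z'^2}$. By the choice of $h$, Lemma~\ref{lem:compare} gives $L\mathcal V_\mu(Z')\ge\mathcal D_{E_k}(Z')-\delta/2$. All the quadratic forms involved have norm $O(N\kappa)$, because $\tr\Sigma\le f(\I)=\tr C$. Passing from $Z'$ back to $Z$ therefore costs at most $\delta/2$, which proves~\eqref{eq:key}.

Take $\Sigma=\kappa^{-1}\I$ in~\eqref{eq:key}. By Fact~\ref{fact:lyap} it suffices to test $\M_{E_k}$ on matrices $Z\succeq0$, so
\[
\M_{E_k}-\lambda_{k+1}\succeq\frac{\kappa^{-1}-\lambda_k}{2L}-\delta\ge\frac1{4L\kappa}.
\]
Hence Lemma~\ref{lem:model} applies in Step 2. We ask for a residual of at most $\delta R^{-c}/2$. The matrix $\Sigma'$ of Lemma~\ref{lem:update} is then within $\delta/2$ of $\lambda_{k+1}\I+TZ_k^{-2}$. For large $c_1$ we have $TZ_k^{-2}\succeq2\delta\I$. So $\Sigma_{E_k^+}\succeq\lambda_0\I$, and $\norm{E_k^+}_0^2\le3N\kappa$ by~\eqref{eq:trace}. Lemma~\ref{lem:damp} now gives the bound on $J_{E_{k+1}}$, together with
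\begin{equation}\label{eq:progress}
\Sigma_{k+1}\succeq\lambda_{k+1}\I+TZ_k^{-2}-\delta\I.
\end{equation}
This completes the induction.

\paragraph{Convergence}
The quantity $\kappa^{-1}-\lambda_k$ shrinks by the factor $1-1/(2L)$ until $\lambda_k=0$. This takes $O(L\log R)$ iterations. From then on $\Sigma_k\succeq R^{-O(1)}\I$ by~\eqref{eq:progress}.

The minimizer $U_*$ exists and is unique by coercivity and strict convexity. By convexity and homogeneity, $\Sigma_*=\nabla f(U_*)=TU_*^{-1}$ is a minorant and $f(U_*)=\tr T$. Let $\Omega(\Sigma)=\tr[T\log\Sigma]$, which is concave, and put $\bar\Sigma=(1-L^{-1})\Sigma_k+L^{-1}\Sigma_*$. In the next two displays the implied exponents do not depend on $c_1$. Applying~\eqref{eq:key} at $Z_k$ gives
\[
\inp{\bar\Sigma}{Z_k^2}\le\tr T+\delta R^{O(1)}.
\]
The gradient of $\Omega$ at $TZ_k^{-2}$ is $Z_k^2$. Concavity and~\eqref{eq:progress} therefore give
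\[
(1-L^{-1})\Omega(\Sigma_k)+L^{-1}\Omega(\Sigma_*)\le\Omega(\bar\Sigma)\le\Omega(TZ_k^{-2})+\delta R^{O(1)}\le\Omega(\Sigma_{k+1})+\delta R^{O(1)}.
\]
So the gap $\Omega(\Sigma_*)-\Omega(\Sigma_k)$ contracts by the factor $1-1/L$, up to a negligible error. It starts at $O(N\log R)$, and after $O(L\log R)$ further iterations it is at most $R^{-4}$.

Let $\alpha_i$ be the eigenvalues of the two blocks of $\Sigma_*^{-1}\Sigma_k$, with corresponding weights $\tau_i\in\{1,\tau\}$. Since $\sum\tau_i\alpha_i=\inp{\Sigma_k}{U_*}\le\tr T$,
\[
\Omega(\Sigma_*)-\Omega(\Sigma_k)\ge\tau\sum_i(\alpha_i-1-\log\alpha_i).
\]
Thus $|\alpha_i-1|\le\eps/4$ for all $i$. We return the computed value of $\Sigma_k$ minus $\delta\I$, which is a minorant of the required accuracy. There are $O(\log^3R)$ iterations, each with $O(\log^2R)$ solves.

For the last statement of the theorem, abort if an operation is undefined, if some $Z_k$ violates $R^{-c}\I\preceq Z_k\preceq R^c\I$, or if the output is not positive definite. Otherwise every $E_k$ is a certificate and Appendix~\ref{app:disc} applies. The output is then a minorant by Lemma~\ref{lem:gap}. \qed

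\section{Solving Lyapunov equations}\label{sec:solver}

\begin{theorem}\label{thm:solver}
Fix $c,\eta>0$, and let $\M$ be a Lyapunov operator with spectrum in $[N^{-c},N^c]$. In time $O(N^{\omega+\eta})$, and with probability at least $1-N^{-c}$, we can construct a linear map that is within $N^{-c}$ of $\M^{-1}$ and can be applied in time $O(N^{\omega+\eta})$.
\end{theorem}

The notation of this section is independent of Section~\ref{sec:reduction}. We assume that $N$ is large. A \emph{query} to a map $\Psi$ evaluates a fixed linear map within $O(1/N)$ of $\Psi$, or the adjoint of that map. \emph{Cost} $k$ means $k$ queries and time $O(kN^\omega)$. The accuracies $\eps$ and $\gamma$ below are sufficiently small fixed powers of $1/N$, meaning that their exponents are close to zero. They therefore absorb constants and logarithms, and they dominate the query error. All sampling estimates concern bounded or subexponential quantities, and we take enough samples that each fails with probability smaller than any power of $1/N$.

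\begin{proposition}\label{prop:compress}
For every $\eta>0$, the following holds for all sufficiently small $\beta>0$. Let $\Psi$ be a self-adjoint completely positive map on $\mathbb C^{N\times N}$ with $\norm\Psi\le1$. At cost $N^\eta$ we can construct $\tilde\Psi$ with $\norm{\Psi-\tilde\Psi}\le N^{-\beta}$, such that $\tilde\Psi$ and its adjoint can be applied without queries in time $O(N^{\omega+\eta})$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
Let $\delta=4N^{-\beta}$, $\lambda_j=2N^c\delta^j$ and $\Psi_j=\lambda_j(\M+\lambda_j)^{-1}$. Extend $\Psi_j$ to $\mathbb C^{N\times N}$ by first projecting onto $\V+i\V$. By Fact~\ref{fact:lyap} it satisfies the hypotheses of Proposition~\ref{prop:compress}. Moreover,
\[
\Psi_{j+1}=\delta\Psi_j\,(\mathrm{id}-(1-\delta)\Psi_j)^{-1}.
\]
We apply $\Psi_0$ by a Neumann series. Given a routine for $\Psi_j$, construct $\tilde\Psi_j$ with error $\delta/4$. The first $O(\delta^{-1}\log N)$ terms of the Neumann series of $(\mathrm{id}-(1-\delta)\tilde\Psi_j)^{-1}$ give a map $\mathcal T$ with $\norm{\mathrm{id}-\mathcal T(\mathrm{id}-(1-\delta)\Psi_j)}\le\frac12$. Richardson iteration preconditioned by $\mathcal T$ then applies $\Psi_{j+1}$ with $O(\log N)$ calls to $\Psi_j$ and $\mathcal T$. This routine is a fixed linear map, its adjoint has the same cost, and it amplifies the error in $\Psi_j$ by $O(1/\delta)$.

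After a constant number of levels, $\lambda_j\le N^{-4c}$ and $\Psi_j/\lambda_j$ is within $N^{-2c}$ of $\M^{-1}$. Since the depth is constant, every $\Psi_j$ can be applied to any fixed inverse polynomial accuracy in time $N^{\omega+\eta+\beta}\log^{O(1)}N$. The construction takes $O(N^\eta)$ such applications. Take $\beta\le\eta$ and rescale $\eta$.
\end{proof}

\subsection{Spread tests}

For a random matrix $G$ put $\rho(G)=\Ex[GG^\dag+G^\dag G]$. Call $G$ \emph{$\theta$-spread} if $\Ex\norm G_2^2\le1$ and $\rho(G)\preceq\theta\I$. For a linear map $\mathcal R$, let $\norm{\mathcal R}_{(\theta)}$ be the supremum of $|\Ex\inp Z{\mathcal RW}|$ over jointly distributed $\theta$-spread $Z$ and $W$. Then
\[
\norm{\mathcal R}_{(2)}=\norm{\mathcal R},\qquad\norm{\mathcal R}_{(\theta)}\le N\theta\norm{\mathcal R}.
\]
We approximate $\Psi$ in these norms for increasing $\theta$. The first tool is a version of matrix multiplicative weights whose tests have small operator norm.

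\begin{lemma}\label{lem:mmw}
Given $\theta$ and $\gamma$, there are $K,M\le\gamma^{-O(1)}$ and a procedure with the following behaviour. In round $k\le K$ it outputs a sampler for a random matrix $G_k$ with $\norm{G_k}^2\le M\theta$ and $\norm{G_k}_2\le\norm{\tilde G_k}_2$, where $\tilde G_k$ is a centered Gaussian matrix with $\Ex\norm{\tilde G_k}_2^2\le1$. It then receives a self-adjoint map $\mathcal R_k$ with $\norm{\mathcal R_k}\le1$. Every $\theta$-spread $G$ satisfies
\[
\frac1K\sum_k\Ex\inp G{\mathcal R_kG}\le\frac1K\sum_k\Ex\inp{G_k}{\mathcal R_kG_k}+\gamma.
\]
A round or a sample takes $\gamma^{-O(1)}$ evaluations of the earlier maps and time $\gamma^{-O(1)}N^\omega$.
\end{lemma}
\begin{proof}
Run matrix multiplicative weights~\cite{AK} on the Hilbert space $\mathbb C^{N\times N}\oplus\mathbb C$ with gains $(\mathcal R_k-\Lambda\mathcal Q_k)\oplus0$. Here $\Lambda=\gamma^{-2}$ and $\mathcal Q_k(G)=H_kG+GH_k$, for a matrix $0\preceq H_k\preceq2\I$ chosen below. The average regret is $O(\Lambda\sqrt{\log N/K})$. Because of the extra coordinate, this holds against every covariance on $\mathbb C^{N\times N}$ of trace at most one.

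The density in round $k$ is a normalized exponential of a multiple of the sum of earlier gains. Apply a Taylor polynomial for its square root to a standard complex Gaussian matrix, and estimate the normalization by sampling. This produces $\tilde G_k$, whose covariance has trace at most one and is within $\gamma^4$, in trace norm, of the matrix block of the density.

Obtain $G_k$ by deleting the singular values of $\tilde G_k$ that exceed $\sqrt{M\theta}$. Let $P$ and $P'$ be the random projectors onto the deleted left and right singular spaces, so that $\tilde G_k-G_k=P\tilde G_kP'$. Put $\rho=\rho(\tilde G_k)$. Let $\Pi_a$ be the $O(\log N)$ spectral projectors of $\rho+N^{-5}\I$ for dyadic intervals $(\theta_a/2,\theta_a]$. The tail bound for matrix Gaussian series~\cite{Tropp} gives $\norm{\Pi_a\tilde G_k\Pi_b}^2\le O(\log N)\max(\theta_a,\theta_b)$ for all $a,b$, except with probability $N^{-10}$. On that event,
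\[
\norm{P\Pi_a\tilde G_k\Pi_bP'}_2^2\le O(\log N)\bigl(\theta_a\tr[P\Pi_a]+\theta_b\tr[P'\Pi_b]\bigr).
\]
Summing over the blocks with the triangle inequality, we obtain
\[
e:=\Ex\norm{\tilde G_k-G_k}_2^2\le O(\log^5N)\bigl(\Ex\tr[\rho(P+P')]+N^{-4}\bigr).
\]
Let $H_k$ be the average of $\gamma^{-O(1)}$ samples of $P+P'$. Then $e\le O(\log^5N)\tr[\rho H_k]+\gamma^3$. Also $\tr H_k\le4/(M\theta)$, because $\rank P\le\norm{\tilde G_k}_2^2/(M\theta)$.

Replacing $\tilde G_k$ by $G_k$ changes the expected value of the form $\mathcal R_k$ by at most $2\sqrt e\le\gamma/8+8e/\gamma$. The penalty $\Lambda\tr[\rho H_k]$ pays for this, so
\[
\Ex\inp{\tilde G_k}{(\mathcal R_k-\Lambda\mathcal Q_k)\tilde G_k}\le\Ex\inp{G_k}{\mathcal R_kG_k}+\gamma/4.
\]
A $\theta$-spread $G$ pays a penalty of at most $\Lambda\theta\tr H_k\le4\Lambda/M$. Taking $M=\gamma^{-4}$ and $K=\lceil\gamma^{-7}\rceil$ completes the proof.
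\end{proof}

\subsection{Doubly substochastic maps}

A completely positive map $\Psi(W)=\sum_iK_iWK_i^\dag$ is \emph{doubly substochastic} if $\sum K_iK_i^\dag\preceq\I$ and $\sum K_i^\dag K_i\preceq\I$. Such a map has $\norm\Psi\le1$. The $K_i$ are used only in the analysis. The \emph{size} of an explicit sum $W\mapsto\sum_lU_lWV_l$ is $1+\sum_l(1+\norm{U_l}\norm{V_l})$.

\begin{lemma}\label{lem:scale}
Let $\Psi$ be doubly substochastic and let $N^{-2}\le\theta'\le\theta\le2$. Suppose that we have a sum $\Psi'$ of size at most $s$ with $\norm{\Psi-\Psi'}_{(\theta')}\le\eps^5$, where $s/\eps$ is at most a small absolute power of $N$. At cost $(s\theta/(\eps\theta'))^{O(1)}$ we can find a sum $\Psi''$ of size $(s/\eps)^{O(1)}$ with $\norm{\Psi-\Psi''}_{(\theta)}\le\eps$. The implied exponents are absolute.
\end{lemma}
\begin{proof}
We first prove a weak statement and then boost it.

\medskip\noindent\emph{Claim.} There is $\gamma=(\eps/s)^{O(1)}$ with the following property. Suppose that we can sample a pair $(Z,W)$ with $\norm Z^2,\norm W^2\le\Theta$, where $\Theta\ge\theta'$, and $\Ex\norm Z_2^2+\Ex\norm W_2^2\le1$. With $(\Theta/(\gamma\theta'))^{O(1)}$ samples and matrix operations we can list pairs of contractions $(U,V)$ so that, if $|\Ex\inp Z{\Psi W}|\ge\eps/8$, some listed pair has $|\Ex\inp Z{UWV}|\ge\gamma/4$.

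\medskip
Estimate $\rho=\rho(Z)+\rho(W)$ to within $\theta'/4$ in operator norm, using the matrix Hoeffding inequality~\cite{Tropp}. Put $\theta_a=2^a\theta'$. Let $\Pi_0$ be the spectral projector of the estimate for $[0,\theta'/2]$, and for $a\ge1$ let $\Pi_a$ be the one for $(\theta_a/4,\theta_a/2]$. There are $O(\log N)$ of these. Since $\tr\rho\le2$,
\begin{equation}\label{eq:blocks}
\Pi_a\rho\Pi_a\preceq\theta_a\I\quad(a\ge0),\qquad\rank\Pi_a\le16/\theta_a\quad(a\ge1).
\end{equation}
Write $Z_{ab}=\Pi_aZ\Pi_b$, and likewise for $W$. Some indices satisfy $|\Ex\inp{Z_{ab}}{\Psi W_{cd}}|\ge\eps^2$, and we try all of them.

If all four indices are zero, then both blocks are $\theta'$-spread. So $\Psi'$ has correlation at least $\eps^2/2$ with them. One of its terms, normalized and compressed by $\Pi_0$, then has correlation at least $\eps^2/(2s)$.

Otherwise, replacing $(Z,W)$ by $(Z^\dag,W^\dag)$ if necessary, we may assume $\max(a,c)\ge1$. Put
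\[
\alpha=\max(\theta_a,\theta_c),\qquad\Gamma(V)=\Ex[W_{cd}VZ_{ab}^\dag].
\]
Then $\Ex\inp{Z_{ab}}{UW_{cd}V}=\tr[U\Gamma(V)]$. By~\eqref{eq:blocks} we have $\sum_i\norm{\Pi_aK_i\Pi_c}_2^2\le16/\alpha$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:energy}
\sum_i\norm{\Gamma(K_i^\dag)}_2^2\ge\alpha\eps^4/16.
\end{equation}
It is enough to list a contraction $V$ with $\norm{\Gamma(V)}_2^2\ge\gamma\alpha$. Indeed, by~\eqref{eq:blocks} the matrix $\Gamma(V)$ has operator norm at most $\alpha$ and rank at most $16/\alpha$. Let $\hat\Gamma(V)$ be an empirical mean within $\gamma\theta'/100$ of it in operator norm. Then $U=\hat\Gamma(V)^\dag/(2\alpha)$ and $\Pi_dV\Pi_b$ are contractions with correlation at least $\gamma/4$. We find $V$ in one of two ways.

\emph{Case $b=d=0$.} Take independent copies $(Z_1,W_1)$ and $(Z_2,W_2)$ of $(Z_{a0},W_{c0})$. Put
\[
Z'=Z_2^\dag Z_1/\sqrt{2\alpha},\qquad W'=W_2^\dag W_1/\sqrt{2\alpha}.
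\]
These are $\theta'$-spread by independence and~\eqref{eq:blocks}. For instance, $\Ex[Z'Z'^\dag]\preceq\frac12\Ex[Z_2^\dag Z_2]\preceq\frac12\theta'\I$. For all $U$ and $V$,
\[
\inp{\Gamma(U^\dag)}{\Gamma(V)}=2\alpha\,\Ex\inp{Z'}{UW'V}.
\]
Thus~\eqref{eq:energy} says that $\Ex\inp{Z'}{\Psi W'}\ge\eps^4/32$, and hence $|\Ex\inp{Z'}{\Psi'W'}|\ge\eps^4/64$. It follows that one of the factors $U_l^\dag,V_l$ of $\Psi'$, normalized to a contraction $V$, has $\norm{\Gamma(V)}_2^2\ge\alpha\eps^4/(32s)$.

\emph{Case $\max(b,d)\ge1$.} Put $\alpha'=\max(\theta_b,\theta_d)$. We have $\norm\Gamma\le\sqrt{\alpha\alpha'}$, because
\[
|\tr[U\Gamma(V)]|^2\le\Ex\norm{UW_{cd}}_2^2\ \Ex\norm{VZ_{ab}^\dag}_2^2\le\theta_c\theta_b\norm U_2^2\norm V_2^2.
\]
With independent random signs, the matrix $G=\frac14\sqrt{\alpha'}\sum_i\pm\Pi_dK_i^\dag\Pi_b$ is $\alpha'$-spread. By~\eqref{eq:energy}, it satisfies $\Ex\norm{\Gamma(G)}_2^2\ge\alpha\alpha'\eps^4/256$. Let $\hat\Gamma$ be an empirical mean of the maps $V\mapsto W_{cd}VZ_{ab}^\dag$ with $\norm{\hat\Gamma-\Gamma}\le\eps^5\theta'$. Run Lemma~\ref{lem:mmw} with spread $\alpha'$, accuracy $\eps^5$ and $\mathcal R_k=\hat\Gamma^\dag\hat\Gamma/(2\alpha\alpha')$ in every round. Some $G_k$ then has $\Ex\norm{\Gamma(G_k)}_2^2\ge\alpha\alpha'\eps^4/300$. By the Paley--Zygmund inequality, a sample attains half of this with probability $\Omega(\eps^8)$. For such a sample, $V=G_k/\sqrt{M\alpha'}$ is a contraction with $\norm{\Gamma(V)}_2^2\ge\alpha\eps^4/(600M)$, where $M=\eps^{-O(1)}$. We list $\lceil\eps^{-9}\rceil$ samples from each round. This proves the claim, with $\gamma$ independent of $\Theta$.

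\medskip\noindent\emph{Boosting.} Run Lemma~\ref{lem:mmw} in dimension $2N$, with spread $\theta$ and accuracy $\eps\gamma^3$. In round $k$, apply the claim to the two diagonal blocks $(Z,W)$ of $G_k$, and estimate the correlation of every listed pair to within $\gamma/100$. If some estimate has modulus at least $\gamma/5$, let $\Phi_k$ be a multiple of the corresponding map $W\mapsto UWV$, with coefficient $O(1/\gamma)$, such that $\re\Ex\inp Z{\Phi_kW}\ge1$. Otherwise let $\Phi_k=0$. In both cases $\re\Ex\inp Z{(\Psi-\Phi_k)W}\le\eps/8$.

Return the map $\mathcal R_k$ whose quadratic form is $\gamma^2\re\inp Z{(\Psi-\Phi_k)W}$, with queries standing in for $\Psi$. Let $\Psi''$ be the average of the $\Phi_k$. For any $\theta$-spread pair, the matrix $(Z\oplus W)/\sqrt2$ is $\theta$-spread. Lemma~\ref{lem:mmw} therefore gives $\frac12\re\Ex\inp Z{(\Psi-\Psi'')W}\le\eps/4$. Multiplying $Z$ by a phase completes the proof.
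\end{proof}

\subsection{Proof of Proposition~\ref{prop:compress}}

Let $\eps=N^{-\beta}$. First let $\Psi$ be doubly substochastic, and not necessarily self-adjoint. Fix an integer $J$ and put $\theta_j=N^{-2}(2N^2)^{j/J}$. The zero map approximates $\Psi$ to within $1/N$ in $\norm\cdot_{(\theta_0)}$. Apply Lemma~\ref{lem:scale} for $j=1,\dots,J$, with accuracy $\eps^{5^{J-j}}$ at scale $\theta_j$. This gives an $\eps$-approximation in operator norm, of size $\eps^{-O_J(1)}$, at cost $N^{O(1/J)}\eps^{-O_J(1)}$. Both are at most $N^\eta$ if we take $J$ large and then $\beta$ small.

We reduce the general case to this one by rebalancing row and column norms with an ancilla, a device related to the one in~\cite{RV}. The matrix $Q_0=\sum_{j\ge0}(\Psi/2)^j(\I)$ satisfies $Q_0\succeq\I$, $\Psi(Q_0)\preceq2Q_0$ and $\norm{Q_0}_2\le2\sqrt N$. With $O(\log N)$ queries we find a Hermitian $Q$ with $Q_0\preceq Q\preceq Q_0+\I/2$. Then $\Psi(Q)\preceq3Q$ and $\norm Q_2\le3\sqrt N$.

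Let $\Pi_a$ be the spectral projector of $Q$ for $[2^a,2^{a+1})$. There are $O(\log N)$ of these, of ranks $N_a\le9N4^{-a}$. Regard $K_i^{ac}=\Pi_aK_i\Pi_c$ as an $N_a\times N_c$ matrix. From $\Pi_c\preceq2^{-c}Q$ and self-adjointness we get
\[
\Bigl\lVert\sum_iK_i^{ac}(K_i^{ac})^\dag\Bigr\rVert\le6\cdot2^{a-c},\qquad\Bigl\lVert\sum_i(K_i^{ac})^\dag K_i^{ac}\Bigr\rVert\le6\cdot2^{c-a}.
\]
The map $\Psi$ is the sum of the pieces $\Psi_{abcd}(W)=\Pi_a\Psi(\Pi_cW\Pi_d)\Pi_b$. Cauchy--Schwarz, with the factors grouped in either of the two ways, gives
\[
\norm{\Psi_{abcd}}\le6\cdot2^{-|(a-c)-(b-d)|/2}.
\]
Discard the pieces with $2^{|(a-c)-(b-d)|}>D:=\eps^{-4}$. Each of them has norm at most $6\eps^2$.

For a remaining piece we may assume $a\ge c$, since $\Psi_{abcd}^\dag=\Psi_{cdab}$. Put $q=4^{a-c}$ and $\hat K_i=K_i^{ac}\oplus K_i^{bd}$, and consider
\[
\hat\Psi(W)=q^{-1/2}\Bigl(\sum_i\hat K_iW\hat K_i^\dag\Bigr)\otimes\I_q.
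\]
The bounds above show that $\hat\Psi/(6D)$ is doubly substochastic. Its input and output have order $O(ND^2)$, and we pad them with zeros to a common order. A query to $\hat\Psi$ takes four queries to $\Psi$. The piece $\Psi_{abcd}$ is recovered from $\hat\Psi$ by taking $q^{-1/2}$ times the partial trace and restricting to the upper right corner. Both operations are contractions in $\norm\cdot_2$.

By the first paragraph we can therefore approximate each remaining piece to within $\eps^2$. The total error is $O(\eps^2\log^4N)\le\eps$. The larger dimension multiplies the running time by $\eps^{-O(1)}$, which is absorbed by taking $\beta$ small. \qed

\section{Concluding remarks}

The conjugate barrier of the quantum relative entropy cone reduces to a number of Lyapunov equations that is polylogarithmic in the dimension, the conditioning and the inverse accuracy. For polynomial conditioning and inverse polynomial accuracy, the conjugate barrier and the Newton systems of the primal barrier therefore cost almost the same, in our model, as they do for the positive semidefinite cone. Two questions remain.

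\paragraph{Practical solvers}
The exponents hidden in Section~\ref{sec:solver} are large, and we make no claim about practical speed or floating point stability. Theorem~\ref{thm:main} works with any Lyapunov solver. A solver running in time $N^\omega\log^{O(1)}R$ would replace the factor $R^\eta$ in our results by a polylogarithm.

\paragraph{General slices}
The barriers of~\cite{HSF} cover $S(\mathcal G(X)\|\mathcal H(X))$ for general positive maps, whereas we treat only the two families~\eqref{eq:phi}. Our model is quadratic in the square roots of the arguments, so it needs those arguments to range over a matrix algebra. It would be interesting to know whether cones such as the quantum mutual information cone admit a similar reduction.

\appendix

\section{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:programs}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The hypothesis gives $\inp sx\ge\norm x_2/\kappa$ for $x\in\mathcal K$. Write $s=u\cdot(1,C)$. Then $1/\kappa\le u\le1$, and with $\kappa'=\kappa\sqrt N$,
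\begin{equation}\label{eq:inside}
\norm C\le\kappa',\qquad\varphi(U)+\inp CU\ge\tr U/\kappa'.
\end{equation}
By logarithmic homogeneity it suffices to work at $(1,C)$. Let $U_*$ minimize $g(U)=\varphi(U)+\inp CU-\log\det U$. Eliminating $t$ in~\eqref{eq:conj} gives
\[
F_*(1,C)=-\nu+\log\det U_*,\qquad-\nabla F_*(1,C)=(\nu-\inp C{U_*},\,U_*).
\]
Also $\tr U_*\le\nu\kappa'$. So it is enough to compute $U_*$ to relative error $R^{-O(1)}$, and we do this using only~\eqref{eq:inside}. For the first family it is Theorem~\ref{thm:main} with $\tau=1$.

For the second family, apply Theorem~\ref{thm:main} with the linear term $(C-\I)\oplus\I$. With $\bar X=\Pj(AXA^\dag)$,
\[
f(X\oplus Y)=\varphi(X)+\inp CX+\bigl[S(\bar X\|Y)-\tr\bar X+\tr Y\bigr].
\]
Put $x=\tr X$ and $y=\tr Y$. The bracket is at least $x\log(x/y)-x+y\ge\max(0,y/2-x)$. Considering $y\le4x$ and $y>4x$ separately shows that Assumption~\ref{assump} holds with $5\kappa'$.

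Let $X_\tau\oplus Y_\tau$ be the minimizer in the theorem, so that $\tr Y_\tau\le5N\kappa'$. Compare its objective value with that of $U_*\oplus(\bar U_*+\tau\I)$, where the bracket is at most $N\tau$. This gives
\[
g(X_\tau)-g(U_*)\le N\tau\bigl(1+\log(5N\kappa'/\tau)\bigr).
\]
By convexity of $\varphi$, the left side is at least $\sum_i(\alpha_i-1-\log\alpha_i)$, where $\alpha_i$ are the eigenvalues of $U_*^{-1}X_\tau$. Hence $\tau=R^{-O(1)}$ suffices.

The facts in Section~\ref{sec:prelim} and self-concordance bound the third derivative of $F_*$ by $R^{O(1)}$ on the ball of radius $1/(2\kappa)$ about $s$. A difference quotient of two gradients, with step $R^{-O(1)}$, therefore gives $\nabla^2F_*(s)h$. This proves (i).

For (ii), use Theorem~\ref{thm:solver} when $R\le N^{4\omega/\eta}$. For larger $R$, solve each equation directly in time $O(N^{2\omega})=O(N^\omega R^{\eta/4})$.

Finally, let the spectrum of $\nabla^2F(x)$ lie in $[1/\kappa,\kappa]$, and compute $s=-\nabla F(x)$ in time $O(m^\omega)$. Then $\norm s_2^2\le\nu\kappa$, the cone $\mathcal K_*$ contains the ball of radius $\kappa^{-1/2}$ about $s$, and $\nabla^2F(x)^{-1}h=\nabla^2F_*(s)h$.
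\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:programs}]
Let $\lambda(C)=\inf\{\varphi(U)+\inp CU:U\succ0,\ \tr U=1\}$, and let $\delta=R^{-O(1)}$ be small. We have $|\lambda(C)|\le\norm C+O(\log N)$. For a trial value $\ell$, run the algorithm above on $C-\ell\I$ as though~\eqref{eq:inside} held with $\kappa'=1/\delta$, and stop it if it exceeds its time bound. If it returns a positive definite minorant, then $\lambda(C)\ge\ell$ by the last statement of Theorem~\ref{thm:main}. If it does not, then $\lambda(C)<\ell+\delta$, unless the randomized solver has failed.

By bisection we find $\ell$ with $\delta\le\lambda(C)-\ell\le4\delta$. Compute $U_*$ for $C-\ell\I$. The matrix $U_*^{-1}$ is a minorant of $\varphi+\inp{C-\ell\I}\cdot$, so $\tr U_*\ge1/(4\delta)$. Also $\varphi(U_*)+\inp{C-\ell\I}{U_*}\le N$. Hence $\bar U=U_*/\tr U_*$ attains $\lambda(C)$ to within $4N\delta$.

The dual function is $y\mapsto b^\top y+\lambda(C-\sum_iy_iD_i)$. Applying the above to $C-\sum_iy_iD_i$ gives its value and the approximate supergradient $(b_i-\inp{D_i}{\bar U})_i$, to any fixed inverse polynomial accuracy, in time $O(m^\omega R^{\eta/2}+pm^2)$. With such an oracle, the cutting plane method of~\cite{LSW} maximizes a concave function over $[-\kappa,\kappa]^p$ using $O(p\log R)$ calls and further time $p^3\log^{O(1)}R$, in expectation. Markov's inequality and a union bound over the calls complete the proof.
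\end{proof}

\section{Storing certificates}\label{app:disc}

Let $K=O(\log^3R)$ be the number of iterations. Let $E_k$ be the exact certificates determined by the matrices $Z_k$ that the algorithm actually computes. We use only that $R^{-c}\I\preceq Z_k\preceq R^c\I$. Combine~\eqref{eq:pw},~\eqref{eq:update} and Lemma~\ref{lem:damp}, using the maximum principle near $z=\frac14$. This gives $\norm{E_{k+1}}_*\le R^{O(1)}(1+\norm{E_k}_*)$, and so $\norm{E_k}_*\le R^{O(K)}$.

For $\sigma\in\{0,\frac12\}$ let $E_\sigma(s)=e^{\sigma s}E(e^s)$. By the mean value inequality, this function is $O(\norm E_*e^{-|s|/8})$ on $|\im s|\le\frac12$. Its Fourier transform $\xi\mapsto\hat E(\sigma+i\xi)$ is analytic and $O(\norm E_*e^{-|\xi|})$ on $|\im\xi|\le\frac1{16}$. We store $E_0$ and $E_{1/2}$ separately, on a centered grid of $q^2$ points with spacing $\sqrt{2\pi}/q$. Poisson summation and these bounds have two consequences.
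\begin{enumerate}
\item The discrete Fourier transform converts samples of $E_\sigma$ into samples of its Fourier transform, and back, with error $\norm E_*e^{-\Omega(q)}$.
\item The trapezoidal rule evaluates $\Sigma_E$, $M_\mu$ and $B=\int\mu\,d\varpi$ with error $(N+\norm E_*^2)e^{-\Omega(q)}$.
\end{enumerate}
In the second statement, every integrand is a polynomial of degree at most two in $A$ and in $E_\sigma$ or its Fourier transform, with bounded analytic weights. For example, $H=\int E_{1/2}(s)\,e^{s/2}(1+e^s)^{-1}ds$, and $|\sin\pi z|^2/\cosh(2\pi\xi)=w\le1$.

The update~\eqref{eq:update} acts pointwise on the Fourier samples of each line. It has bounded coefficients and a term that is linear in $B$, with norm $R^{O(1)}\norm B_2$. Multiplication by $\chi$ acts pointwise on the original samples. One iteration thus multiplies existing errors by at most $(qR)^{O(1)}$ and adds at most $R^{O(K)}e^{-\Omega(q)}$. Taking $q$ to be a large multiple of $K\log R$ makes all errors in $\Sigma_{E_k}$ and $\M_{E_k}$ smaller than any fixed power of $1/R$. Each iteration takes time $N^\omega q^{O(1)}$.

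\end{document}
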